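# Two Node-Arrival Passes Give a $(3+\epsilon)$-Approximation of Correlation Clustering Cost in $O(n/\sqrt\Delta)$ Words

Claude

*Autonomous unpublished manuscript*

## Abstract

In a node-arrival stream the objects arrive one by one, and two objects can be compared only while both are in memory. The best known two-pass estimator of the optimal correlation clustering cost in this model, TWICE, has ratio $5+\epsilon$ and additive error $\Delta$, and uses $O(n\log^2 n/\sqrt\Delta)$ words for constant $\epsilon$. We present ENCORE, a two-pass algorithm with ratio $3+\epsilon$ that uses $O(n/\sqrt\Delta)$ words. This space is optimal up to the word size. The algorithm estimates a new local statistic: hash the nodes into buckets, then cluster each bucket optimally, together with the nodes that two passes cannot rule out as members. We show that these spurious members cost nothing in the approximation ratio.

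## 1 Introduction

An instance of Correlation Clustering (Bansal et al., 2004) is a graph $G$ on a set $V$ of $n$ nodes, in which an edge $u\sim v$ means that $u$ and $v$ are similar. A *disagreement* of a partition of $V$ is an edge between two clusters or a non-edge within a cluster. The least possible number of disagreements is $\mathrm{OPT}=\mathrm{OPT}(G)$.

We work in the node-arrival model of Liu et al. (2026), with the conventions of Anonymous (2026). Every pass presents the nodes in one fixed adversarial order, and $n$ is given in advance. Similarity can be queried only between stored nodes. A node or a number occupies one word. An output $Z$ is a *$(c,\Delta)$-approximation* if $\mathrm{OPT}\le Z\le c\,\mathrm{OPT}+\Delta$.

Anonymous (2026) obtained ratio $3+\epsilon$ in one pass with $O(n^2/\Delta)$ words. They also showed that a second pass reduces the space almost quadratically, but their ratio then rises to $5+\epsilon$. Is this loss necessary?

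### 1.1 Our contributions

We show that it is not. Our algorithm ENCORE gives a $(3+\epsilon,\Delta)$-approximation in two passes using $\mathrm{poly}(1/\epsilon)\cdot n/\sqrt\Delta$ words (Theorem 3.1).

*Table 1: Guarantees for fixed $\epsilon$, $k$ and $c$.*

| Result | Passes | Ratio | Space |
|---|---|---|---|
| ONCE (Anonymous, 2026) | 1 | $3+\epsilon$ | $O(n^2/\Delta)$ words |
| C⁴APPROX (Liu et al., 2026) | $k+4$ | $9+\frac{24}{k-1}$ | $\widetilde O(n/\Delta^{1/4})$ words |
| TWICE (Anonymous, 2026) | 2 | $5+\epsilon$ | $O(n\log^2n/\sqrt\Delta)$ words |
| **ENCORE (Theorem 3.1)** | **2** | $\mathbf{3+\epsilon}$ | $O(n/\sqrt\Delta)$ words |
| Lower bound (Anonymous, 2026) | $O(1)$ | $c$ | $\Omega(n/\sqrt\Delta)$ bits |

Our polynomial in $1/\epsilon$ is large, and we have not optimized it. Already $\epsilon=1$ gives ratio $4$ in $O(n/\sqrt\Delta)$ words, which improves both guarantees of TWICE for every value of its accuracy parameter.

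**Ideas behind ENCORE.** Give the nodes random priorities, and put each node in the bucket of its minimum-priority neighbor. We would like to cluster each bucket optimally. However, a sampled node $w$ cannot identify its bucket in two passes. It meets an earlier neighbor $u$ only in the second pass, when the nodes before $u$ have already gone by. Thus $u$ may appear to choose $w$ although it really chooses one of those nodes. We call such a node a *ghost*.

We cluster the ghosts together with the true members, but count disagreements only between true members. Counting requires verifying just two nodes at a time, which is affordable. The ghosts can distort the clustering. We pay for this with a charging argument in which conflicting charges require opposite arrival orders.

### 1.2 Related work

The closest work is Anonymous (2026). From it we take the split into a reference part and a low-degree residual part, and the idea of collecting forward neighbors during the first pass. Our buckets are min-hash classes (Broder, 1997). They also underlie the 5-approximation of Behnezhad et al. (2023), which keeps a bucket whole or dissolves it. Jaccard distances between neighborhoods were used for correlation clustering by Davies et al. (2023).

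For the reference part we use PIVOT (Ailon et al., 2008), a variant of the pruning of Chakrabarty & Makarychev (2023), and an edge-count estimator of the kind studied by Klusowski & Wu (2018). Lemma B.1 is a standard dense sampling bound, which we prove by the method of Goldreich et al. (1998). Sharper bounds of that kind appear in Bender & Krauthgamer (2026) and Bei & Wu (2026). Assadi et al. (2023) estimate the clustering cost in edge streams, and Liu & Zhang (2026) estimate other statistics in node-arrival streams.

**Notation.** We write $u<v$ if $u$ arrives before $v$, and adopt $u\sim u$. Let $N[u]$ be the closed neighborhood of $u$ and $N^\to[u]=\{v\in N[u]:v\ge u\}$. Their sizes are $d(u)$ and $d^\to(u)$. Put
$$\delta(u,v)=\frac{|N[u]\triangle N[v]|}{|N[u]\cup N[v]|},\qquad \ell(u)=\sum_{v\in N[u]}\delta(u,v).$$
From here on, constants in $O(\cdot)$ are absolute.

## 2 A local 3-approximation

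In this section $H$ is any graph with an arrival order. We define a statistic $F(H)$, with integer parameters $L$ and $r$, that has the following guarantee.

**Theorem 2.1.** *Let $0<\epsilon\le1$ and $L=\lceil1/\epsilon\rceil$. There is $r=\mathrm{poly}(1/\epsilon)$ such that, for every $H$ and every arrival order,*
$$(1-\epsilon)\,\mathrm{OPT}(H)\le F(H)\le(3+2\epsilon)\,\mathrm{OPT}(H).$$

Give the nodes independent exponential priorities of rate 1. A node *beats* another if its priority is smaller. The *best* node of a set beats all the others in it.

**Definition 2.2 (Buckets and ghosts).**

- The *label* $\eta(u)$ is the best node of $N[u]$.
- A node $u$ is a *ghost of $w$* if $u<w$, $w$ is the best node of $N^\to[u]$, and $\eta(u)\ne w$.
- The *window* $U_w$ is $N[w]$ if fewer than $L$ nodes of $N[w]$ beat $w$. Failing that, it is $N^\to[w]$ if fewer than $L$ nodes of $N^\to[w]$ beat $w$. Otherwise it is empty.
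- The *members* of $w$ are $Q_w=\{u\in U_w:\eta(u)=w\}$. The *candidates* $C_w$ are the members together with the ghosts of $w$ in $U_w$.

Each node is a ghost of at most one node. Candidacy has a simple test: for $z\in U_w$,
$$z\in C_w\iff\text{no node of }\begin{cases}N[z]&\text{if }z\ge w,\\ N^\to[z]&\text{if }z<w\end{cases}\ \text{ beats }w.\tag{1}$$

A sequence of nodes defines a graph on its *positions*, with two positions adjacent when their nodes are similar or equal.

**Definition 2.3 (Scores).** Fix the priorities. A pair of distinct nodes $u,v$ is *tested* if $u,v\in Q_w$ for some $w$. Its test is the following experiment.

1. Set $z_1=u$ and $z_2=v$, and draw $z_3,\dots,z_r$ independently and uniformly from $U_w$.
2. Delete the positions whose nodes lie outside $C_w$.
3. Choose a uniformly random optimal clustering of the remaining positions.

The *score* $g(u,v)$ is the probability that positions 1 and 2 form a disagreement. An untested pair has score 1 if it is an edge, and 0 otherwise. Finally, with the expectation taken over the priorities,
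$$F(H)=\mathbb E\sum_{\{u,v\}}g(u,v).$$

Optimality in step 3 gives two inequalities, proved in Appendix B.1.

**Lemma 2.4 (Exchange).** *Fix the priorities and a node $w$.*

*(a) For $u\in Q_w$, we have $\sum_{v\in Q_w\setminus\{u\}}g(u,v)\le d(u)$.*

*(b) Let $T\subseteq C_w$ and let $\mathcal X$ be a clustering of $H$. The total score of the pairs in $Q_w$ that meet $T$ is at most the number of disagreements of $\mathcal X$ inside $T$, plus the number of edges between $T$ and $C_w\setminus T$.*

### 2.1 The upper bound

Fix an optimal clustering $\mathcal X$ of $H$. An edge inside one of its clusters is *internal*. The *leader* of a cluster is its best node. For $v$ in a cluster $K$, let $A_v=N[v]\cup K$, and split $A_v$ into
$$\mathrm{In}(v)=N[v]\cap K,\qquad \mathrm{Out}(v)=N[v]\setminus K,\qquad \mathrm{Mis}(v)=K\setminus N[v].$$
Then
$$\sum_v\big(|\mathrm{Out}(v)|+|\mathrm{Mis}(v)|\big)=2\,\mathrm{OPT}(H).\tag{2}$$

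Call $v$ *loyal*, *stray* or an *orphan* according as the best node of $A_v$ lies in $\mathrm{In}(v)$, $\mathrm{Out}(v)$ or $\mathrm{Mis}(v)$. The label of a loyal node is its leader. The label of a stray node lies outside its cluster and beats its leader. A node similar to its leader is never an orphan.

**Lemma 2.5.** *The expected number of edges whose endpoints have different labels is $\frac12\sum_u\ell(u)\le3\,\mathrm{OPT}(H)$.*

*Proof.* The labels of $u$ and $v$ differ with probability $\delta(u,v)$. At most $\mathrm{OPT}(H)$ edges are not internal. An internal edge with different labels has an endpoint that is not loyal. A node $v$ has at most $|A_v|$ internal edges, and it is not loyal with probability $(|\mathrm{Out}(v)|+|\mathrm{Mis}(v)|)/|A_v|$. Now apply (2). ∎

The same budget turns out to pay for the disagreements within the buckets as well.

**Lemma 2.6.** *For all $L\ge1$ and $r\ge2$, we have $F(H)\le(3+2/L)\,\mathrm{OPT}(H)$.*

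*Proof.* Let $T_w$ consist of the non-orphans in $Q_w$, together with the ghosts in $C_w$ whose leader is $w$. These ghosts are stray, since they are adjacent to their leader but have another label. By Lemma 2.4(b), the total score is at most the total weight of the following *items*:

- (I) each untested edge, with weight 1;
- (II) for each $w$, each disagreement of $\mathcal X$ inside $T_w$ and each edge between $T_w$ and $C_w\setminus T_w$, with weight 1;
- (III) each tested pair of orphans, with its score as weight.

An item of type (II) is a *ghost item* if one of its endpoints is a ghost of $w$. All other items are *real*. A pair gives at most one real item.

Give each node $v$ one *slot* $(v;x,y)$ for every $x\in\mathrm{Out}(v)$ and $y\in A_v$. We bound three kinds of real items directly, and charge all remaining items to slots.

**Real items.**

*(R1) Disagreements of $\mathcal X$.* Their total weight is at most $\mathrm{OPT}(H)$.

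*(R2) Internal edges with an orphan endpoint, and non-edges between clusters.* Charge such an edge to an orphan endpoint. Such a non-edge has type (III), so charge it to an endpoint whose cluster does not contain the common label. By Lemma 2.4(a), an orphan $v$ pays at most $|\mathrm{In}(v)|$, plus $d(v)$ if $\eta(v)\in\mathrm{Out}(v)$. Given that $v$ is an orphan, $\eta(v)$ is still uniform in $N[v]$. Its expected charge is therefore at most
$$\frac{|\mathrm{Mis}(v)|}{|A_v|}\big(|\mathrm{In}(v)|+|\mathrm{Out}(v)|\big)\le|\mathrm{Mis}(v)|.$$

Every other real item is an internal edge with no orphan endpoint. It is untested, because otherwise it would lie inside some $T_w$ and would not be an item.

*(R3) Both labels equal the leader $w$ of the cluster $K$.* Then $U_w\ne N[w]$, so at least $L$ nodes of $\mathrm{Out}(w)$ beat all of $K$. Write $k=|K|$ and $o=|\mathrm{Out}(w)|$. The probability that $w$ is the leader and this happens is at most
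$$\frac1k\Big(\frac{o}{k+o}\Big)^L\le\frac{o}{k^2L}.$$
There are at most $k^2/2$ such edges. By (2), the expected total is at most $\mathrm{OPT}(H)/L$.

*(R4) The labels differ.* Let $v$ be the endpoint with the better label $x$, and let $y$ be the other endpoint. Then $v$ is stray and $y\not\sim x$. Charge $(v;x,y)$.

*(R5) Both labels equal a node $x$ outside the cluster.* Both endpoints are stray, and some endpoint $y$ lies outside $U_x$. Charge $(v;x,y)$, where $v$ is the other endpoint. Here $y\sim x$, and if $y>x$ then $U_x=\varnothing$.

**Ghost items of $w$.** Each is an internal edge or a disagreement of $\mathcal X$.

*(G1) Internal edges.* The edge joins some $v\in T_w$ to some $y\in C_w\setminus T_w$. If $w$ were their leader, $T_w$ would contain every candidate in their cluster. So $w$ is not their leader. Hence $v$ is a member of $w$ and is stray, and $y$ is the ghost. In particular $y\sim w$ and $y<w$. Charge $(v;w,y)$.

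*(G2) Disagreements with a stray endpoint $v\in T_w$.* Charge $(v;\eta(v),y)$, where $y$ is the other endpoint.

*(G3) All other disagreements.* Every endpoint in $T_w$ is loyal, and hence a member. So the item is an edge from a loyal node $v$ with leader $w$ to a ghost $x\notin T_w$. Here $x\in\mathrm{Out}(v)$, $w\sim x$ and $w>x$. Charge $(v;x,w)$.

**The load on a slot.** Fix $(v;x,y)$ and put $a=|A_v|$. Apart from (G3), a charge to this slot requires $x$ to be the best node of $A_v$, which has probability $1/a$. There are four cases.

1. *$y\notin\mathrm{In}(v)$.* Only (G2) applies. The node $v$ can belong only to $T_x$ and to $T_w$, where $w$ is its leader. Suppose $\{v,y\}$ is a ghost item of $x$. Then $y$ is a ghost of $x$, so it is not a ghost of $w$. Nor is it a member of $w$, since $y\sim x$ and $x$ beats $w$. Thus the slot is charged at most once.

2. *$y\in\mathrm{In}(v)$ and $y\not\sim x$.* Only (R4) applies, at most once.

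3. *$y\in\mathrm{In}(v)$, $y\sim x$ and $y<x$.* Only (R5) and (G1) apply. The first needs $\eta(y)=x$ and the second needs $\eta(y)\neq x$, so there is at most one charge.

4. *$y\in\mathrm{In}(v)$, $y\sim x$ and $y>x$.* Only (R5) and (G3) apply, each at most once. Put $\lambda=a/d^\to(x)$. For (G3), $y$ must be the best node of $A_v\cup N^\to[x]$, which has probability at most $\min\{1,\lambda\}/a$. For (R5), $x$ must be the best node of $A_v$ and be beaten by $L$ nodes of $N^\to[x]\setminus A_v$. This has probability at most $(1+\lambda)^{-L}/a$. Finally,
$$\min\{1,\lambda\}+(1+\lambda)^{-L}\le1+2^{-L},$$
because the left side is convex on $[0,1]$ and decreasing afterwards.

Every slot of $v$ thus has expected load at most $(1+2^{-L})/a$, and $v$ has $a\,|\mathrm{Out}(v)|$ slots. Adding (R1)–(R3) and using (2),
$$F(H)\le\Big(1+\frac1L+2(1+2^{-L})\Big)\mathrm{OPT}(H)\le\Big(3+\frac2L\Big)\mathrm{OPT}(H).\qquad∎$$

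### 2.2 The lower bound

A test sees only $r$ nodes. Its error must nevertheless vanish on a clique, so an additive bound of the form $\gamma|U_w|^2$ would not suffice. Appendix B.2 proves the following stronger statement.

**Lemma 2.7 (Sampling).** *Let $\Phi_w$ be the number of non-edges in $Q_w$ plus $|Q_w|\,|U_w\setminus Q_w|$. For $0<\gamma\le1/2$ and a suitable $r=\mathrm{poly}(1/\gamma)$, the pairs in $Q_w$ have total score at least $\mathrm{OPT}(H[Q_w])-\gamma\Phi_w$.*

*Proof of Theorem 2.1.* The upper bound is Lemma 2.6. For the lower bound, cluster each $Q_w$ optimally and leave all other nodes as singletons. This costs $\sum_w\mathrm{OPT}(H[Q_w])$ plus the number of untested edges. Hence
$$\mathrm{OPT}(H)\le F(H)+\gamma\,\mathbb E\sum_w\Phi_w.$$

The sum $\sum_w\Phi_w$ is at most the number of triples $(u,w,v)$ with $u\in Q_w$ and $v\in U_w$ in which $uv$ is a non-edge or an edge with different labels. The label of $u$ determines $w$, so by Lemma 2.5 the edges contribute at most $6\,\mathrm{OPT}(H)$ in expectation.

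If $uv$ is a non-edge, one of $uv$, $uw$, $vw$ is a disagreement of $\mathcal X$. The first possibility gives at most $2\,\mathrm{OPT}(H)$ triples. The other two give at most $2|\mathrm{Out}(w)|\,|U_w|$ triples for each $w$. Since $w$ is among the $L$ best nodes of a fixed set $U\ni w$ with probability at most $L/|U|$,
$$\mathbb E|U_w|\le2L.\tag{3}$$
Therefore $\mathbb E\sum_w\Phi_w\le(8+8L)\,\mathrm{OPT}(H)$. Take $\gamma=\epsilon/(16L)$. ∎

## 3 A two-pass algorithm

We now describe ENCORE (**E**stimator for **N**ode-arrival **C**lustering via **O**ptimally **RE**clustered buckets).

**Theorem 3.1.** *Let $0<\epsilon\le1$ and $0<\Delta<n^2$. In two node-arrival passes and $\mathrm{poly}(1/\epsilon)\cdot n/\sqrt\Delta$ words, one can compute a $(3+\epsilon,\Delta)$-approximation of $\mathrm{OPT}$ with probability at least $0.99$.*

It suffices to obtain ratio $3+O(\epsilon)$ for all sufficiently small $\epsilon$. Take $L$ and $r$ from Theorem 2.1. Choose $\Lambda=O(L+\log(r/\epsilon))$, with $\Lambda\ge1$, such that
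$$6\cdot2^L(4+\lambda)e^{-\lambda/2}\le\epsilon^3/r^2\qquad\text{for all }\lambda\ge\Lambda.\tag{4}$$
Set
$$\rho=\frac1{\sqrt\Delta},\qquad D=\frac\Lambda\rho,\qquad m=\Big\lceil\frac{Lr}{\epsilon^3}\Big\rceil,\qquad p=\frac{m\Lambda\rho}{\epsilon^6}.$$
If $p\ge1$, we can afford to store all nodes. So assume $p<1$.

### 3.1 Reference partition

We first run PIVOT for a short time, which removes most nodes of high degree.

**Definition 3.2 (Reference partition).** Each node rings at the times of an independent rate-1 Poisson process on $[0,\rho]$. When an unclustered node rings, it becomes a pivot and forms a cluster with its unclustered neighbors. Draw $\theta$ uniformly from $\{1,\dots,L\}$. Let $B$ consist of the nodes $u$ that remain unclustered and have fewer than $\theta$ rings in $N_G[u]$. The other unclustered nodes are *pruned*, and become singletons.

Let $\Gamma$ consist of the disagreements of this clustering of $V\setminus B$, together with all edges between $B$ and $V\setminus B$. The *reference sample* $R$ stores $\theta$ and the ringing nodes with their ring times.

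The pivots can be computed from $R$, and a node joins the first pivot similar to it. So $R$ lets us test whether a stored node is in $B$, and whether a stored pair is in $\Gamma$.

Let $H=G[B]$. For the rest of this section, neighborhoods, degrees, $\delta$ and $\ell$ refer to $H$ unless they carry the subscript $G$. Clearly $\mathrm{OPT}(H)\le\mathrm{OPT}\le|\Gamma|+\mathrm{OPT}(H)$. Appendix B.3 proves the following.

**Lemma 3.3.** *Over the choice of $R$,*
$$\mathbb E\big[|\Gamma|+3\,\mathrm{OPT}(H)\big]\le(3+3\epsilon)\,\mathrm{OPT},\qquad \mathbb E\sum_{h\in B:\,d(h)>D}\ell(h)\le\frac{\epsilon^3}{r^2}\,\mathrm{OPT}.$$

Our target is $M=|\Gamma|+F(H)$. By Theorem 2.1 and Lemma 3.3,
$$M\ge(1-\epsilon)\,\mathrm{OPT}\ \text{ always},\qquad \mathbb E M\le(3+5\epsilon)\,\mathrm{OPT}.\tag{5}$$
We estimate its two terms using independent samples $S$ and $S'$. Each contains every node independently with probability $p$.

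### 3.2 Estimating residual disagreements

Fix $R$, and suppose for now that we can sample from forward neighborhoods in $H$. Let
$$\mu(u,v,w)=\mathbb E\big[g(u,v)\,\mathbb 1\{\eta(u)=\eta(v)=w\}\big],\qquad \mu(u,w)=\sum_{v\ne u}\mu(u,v,w).$$
Separating the pairs with different labels gives
$$F(H)=\sum_{u<v,\ u\sim v}\delta(u,v)+\sum_{u<v}\sum_w\mu(u,v,w).\tag{6}$$
The tested pairs at $u$ have total score at most $d(u)$, and so do the untested ones. Since $\mathbb P[\eta(u)=w]=1/d(u)$ for $w\in N[u]$,
$$\mu(u,w)\le2.\tag{7}$$

A *trial* for $(u,w)$ draws fresh priorities conditioned on $\eta(u)=w$, and one sequence $z_3,\dots,z_r$ from $U_w$ if that set is nonempty. It defines a bit $I_v$ for each node $v$. The bit is 1 if $v\ne u$, $\eta(v)=w$, and $\{u,v\}$ is either an untested edge or a tested pair that disagrees in its test. Thus $\mathbb E I_v=d(u)\,\mu(u,v,w)$.

**Definition 3.4 (Record).** The record of $s\in B$ draws $x$ uniformly from $N^\to[s]$. For each $(u,w)$ in the set $\{(s,x),(x,s)\}$, it runs a trial and independently draws $v_u$ uniformly from $N^\to[u]$. Its values are
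$$W_s=d^\to(s)\Big(\delta(s,x)+\sum_{(u,w)}\frac{d^\to(u)}{d(u)}I_{v_u}\Big),$$
$$W_{s,v}=\sum_{(u,w)}\frac{d^\to(s)}{d(u)}\,I_v\,\mathbb 1\{v>u,\ v\not\sim u\}\qquad(v\in B).$$

Every ordered pair $(u,w)$ with $u\sim w$ arises from exactly one $(s,x)$. By (6), the expectations of all these values therefore sum to $F(H)$.

To control the variance we *truncate* the values in three ways.

1. Set the entire record to zero if $d(s)>D$ or $d(x)>D$.
2. Set $W_{s,v}=0$ if $d(v)>D$.
3. Omit the summand $(u,w)$ from $W_{s,v}$ if $d^\to(s)>m\,d(u)$.

With the truncated values, define
$$Z_B=\frac1p\sum_{s\in S\cap B}\Big(W_s+\frac1p\sum_{v\in S'\cap B}W_{s,v}\Big).$$
Appendix B.4 bounds its bias and variance.

**Lemma 3.5.** *Over all the randomness, $\mathbb E|Z_B-F(H)|=O(\epsilon^3)(\mathrm{OPT}+\Delta)$.*

### 3.3 Estimating reference-recovered disagreements

In the second pass we can count the pairs of $\Gamma$ at each node of $S$. Let
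$$Z_\Gamma=\frac1p\sum_{u\in S}\deg_\Gamma(u)-\frac1{p^2}\big|\{\text{pairs of }\Gamma\text{ inside }S\}\big|.$$

**Lemma 3.6.** $\mathbb E\big|Z_\Gamma-|\Gamma|\big|=O(\epsilon^3)(\mathrm{OPT}+\Delta)$.

*Proof.* Fix $R$ and put $\xi_u=1-\mathbb 1\{u\in S\}/p$. Then $|\Gamma|-Z_\Gamma=\sum_{\{u,v\}\in\Gamma}\xi_u\xi_v$. The $\xi_u$ are independent and centered, with variance at most $1/p$. So the summands are orthogonal, and the expected error is at most $\sqrt{|\Gamma|}/p\le\epsilon^3(|\Gamma|+\Delta)$. Now apply Lemma 3.3. ∎

### 3.4 Streaming implementation

During the first pass, $B$ is still unknown. A *sampler* at $y$ therefore keeps $m$ independent reservoir samples from $N_G^\to[y]$, and afterwards returns the first one that lies in $B$. It *fails* if there is none.

> **Algorithm 1: a single run of ENCORE**
>
> **Pass 1.** Collect $R$, $S$ and $S'$. At each $s\in S$, start one sampler for $x$ and $r$ further samplers. Start $r$ samplers at each of the $m$ tentative values of $x$, and restart them whenever that value is replaced.
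>
> **Between passes.** Discard the records with $s\notin B$. Resolve the samplers of the other records.
>
> **Pass 2.** Accumulate $Z_\Gamma$. For each record, compute the required degrees and $\delta(s,x)$, and simulate its trials as in Appendix B.5.
>
> **Postprocessing.** Compute $Z_B$, omitting every summand that needs the output of a failed sampler. Call the result $\widehat Z_B$. Return $Z=Z_\Gamma+\widehat Z_B$.

**Lemma 3.7.** *Algorithm 1 can be implemented in two passes with $\mathrm{poly}(1/\epsilon)\cdot n/\sqrt\Delta$ words in expectation, and $\mathbb E|\widehat Z_B-Z_B|=O(\epsilon^3)\,\mathrm{OPT}$.*

The proof is in Appendix B.5.

*Proof of Theorem 3.1.* By Lemmas 3.5–3.7 and Markov's inequality, a run satisfies
$$|Z-M|\le\epsilon(\mathrm{OPT}+\Delta)\tag{8}$$
with probability $1-O(\epsilon^2)$. By (5) and Markov's inequality, it satisfies $M\le(3+6\epsilon)\,\mathrm{OPT}$ with probability at least $\epsilon/4$.

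Make $\lceil30/\epsilon\rceil$ independent runs in parallel. Abort if their space exceeds 1000 times the bound on its expectation. With probability at least $0.999-e^{-7.5}-O(\epsilon)\ge0.99$, we do not abort, all runs satisfy (8), and some run has $M\le(3+6\epsilon)\,\mathrm{OPT}$. The smallest output $Z_{\min}$ then obeys
$$(1-2\epsilon)\,\mathrm{OPT}-\epsilon\Delta\le Z_{\min}\le(3+7\epsilon)\,\mathrm{OPT}+\epsilon\Delta.$$
Hence $(Z_{\min}+\epsilon\Delta)/(1-2\epsilon)$ is a $(3+O(\epsilon),\Delta)$-approximation. ∎

## 4 Lower bounds

For $1\le\Delta\le n^2/64$ and any $c\geq1$, a constant-pass $(c,\Delta)$-approximation requires $\Omega(n/\sqrt\Delta)$ bits (Anonymous, 2026, Theorem 4.2). For constant $\epsilon$, only the word size separates this bound from Theorem 3.1.

The constant 3 is tight for our statistic. Take a clique on $n$ nodes with one edge $ab$ removed, so that $\mathrm{OPT}=1$, and let $r\ge4$. Edges with different labels contribute $2(n-2)/n$ to $F$, and the pair $\{a,b\}$ contributes $1-O(r/n)$. We leave open whether another two-pass algorithm can achieve a ratio below 3 in the same space.

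## References

- N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *J. ACM*, 55(5), 2008.
- Anonymous. Optimal tradeoffs for correlation clustering cost estimation in node-arrival streams. Submission to ICLR 2027, 2026.
- S. Assadi, V. Shah, and C. Wang. Streaming algorithms and lower bounds for estimating correlation clustering cost. *NeurIPS*, 2023.
- N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.
- S. Behnezhad, M. Charikar, W. Ma, and L.-Y. Tan. Single-pass streaming algorithms for correlation clustering. *SODA*, 2023.
- X. Bei and W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
- I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
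- S. Chakrabarty and K. Makarychev. Single-pass Pivot algorithm for correlation clustering. Keep it simple! *NeurIPS*, 2023.
- S. Davies, B. Moseley, and H. Newman. Fast combinatorial algorithms for min max correlation clustering. *ICML*, 2023.
- O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45(4), 1998.
- J. Guo. A more effective linear kernelization for cluster editing. *Theoretical Computer Science*, 410, 2009.
- J. Klusowski and Y. Wu. Counting motifs with graph sampling. *COLT*, 2018.
- K. Liu, S. D. Villalobos, and Q. Zhang. Estimating correlation clustering cost in node-arrival stream. *ICML*, 2026.
- K. Liu and Q. Zhang. Statistics of similarity graphs in node-arrival streams. arXiv:2609.04505, 2026.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## A Math tools

**Lemma A.1 (Guo, 2009).** *Nodes with the same closed neighborhood share a cluster in every optimal clustering.*

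The next lemma is the usual maximal form of the bounded differences inequality (McDiarmid, 1989).

**Lemma A.2.** *Let $f_1,\dots,f_k$ be functions of $s$ independent variables. Suppose that changing one variable changes each $f_i$ by at most $a$. Then $\mathbb E\min_if_i\ge\min_i\mathbb Ef_i-a\sqrt{(s\ln k)/2}$.*

## B Delayed proofs

### B.1 Proof of Lemma 2.4

For (a), fix $z_1=u$, draw $z_2,\dots,z_r$ uniformly from $U_w$, and perform steps 2 and 3 of the test. By symmetry, the expected number of disagreements at position 1 is at least $\frac{r-1}{|U_w|}\sum_{v\in Q_w\setminus\{u\}}g(u,v)$. Isolating position 1 cannot improve an optimal clustering. So this number is at most the expected number of positions adjacent to position 1, which is at most $\frac{r-1}{|U_w|}d(u)$.

For (b), draw all $r$ nodes uniformly and let $\mathcal Y$ be the resulting optimal clustering. Remove the positions with nodes in $T$ from their clusters, and cluster them separately according to $\mathcal X$. Only pairs that meet $T$ are affected, so $\mathcal Y$ has no more disagreements on those pairs than the new clustering has.

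In the new clustering, each such disagreement carries a disagreement of $\mathcal X$ inside $T$ or an edge between $T$ and $C_w\setminus T$. Every pair of distinct nodes of $U_w$ is carried by $r(r-1)/|U_w|^2$ pairs of positions in expectation. Take expectations and divide by this factor. ∎

### B.2 Proof of Lemma 2.7

Let $J$ be a graph with $N$ nodes and $\nu$ non-edges. Let $J_s$ be the graph on the positions of $s$ independent uniform nodes of $J$.

**Lemma B.1.** *For integers $c\ge2$ and $s\ge c^7$,*
$$\frac{\mathbb E\,\mathrm{OPT}(J_s)}{s(s-1)}\ge\frac{\mathrm{OPT}(J)}{N^2}-O(1/c).$$

*Proof.* Color the clusters of an optimal clustering of $J_s$ independently with $c$ colors, and regard the color classes as clusters. This adds at most $s^2/c$ to the expected cost. Also assign each position independently to one of $c$ blocks.

Process the blocks in turn. For each block, draw $c^3$ independent uniform *witness* positions and record their current colors. Then simultaneously give every position of the block the color that minimizes its disagreements with the recorded witnesses. Break ties in a fixed order.

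For a given position and color, the rescaled witness count estimates the full count with variance at most $s^2/c^3$. The expected maximum error over the $c$ colors is thus at most $s/c$. Over all blocks, these errors add $O(s^2/c)$ to the expected cost. Pairs that are recolored simultaneously also add $O(s^2/c)$. So the final coloring has expected cost at most $\mathbb E\,\mathrm{OPT}(J_s)+O(s^2/c)$.

Condition on the witness positions and their nodes. The final color of a position is a function of its node and its block. This function belongs to a fixed family of at most $c^{c^4}$ functions, indexed by the recorded colors.

There are at least $s-c^4$ other positions, and their nodes and blocks are independent and uniform. Under any fixed function of the family, two of them disagree with probability at least $2\,\mathrm{OPT}(J)/N^2$. Indeed, giving each node of $J$ a random block turns the function into a random clustering of $J$.

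Changing one position changes the cost by at most $s$. By Lemma A.2, the expected final cost is at least
$$(s-c^4)(s-c^4-1)\frac{\mathrm{OPT}(J)}{N^2}-s\sqrt{s\,c^4\ln c}\ \ge\ s(s-1)\frac{\mathrm{OPT}(J)}{N^2}-O(s^2/c).\qquad∎$$

**Lemma B.2.** *For $0<\gamma<1$ there is $s_0=\mathrm{poly}(1/\gamma)$ such that, for all $s\ge s_0$,*
$$\frac{\mathbb E\,\mathrm{OPT}(J_s)}{s(s-1)}\ge\frac{\mathrm{OPT}(J)-\gamma\nu}{N^2}.$$

*Proof.* Let $c_0>0$ be a small absolute constant. If $\nu\ge c_0\gamma N^2$, use Lemma B.1. Assume from now on that $\nu<c_0\gamma N^2$.

Let $j_v$ be the number of non-neighbors of $v$, and put $\Psi(J)=\nu-\sum_v(2j_v-N)_+$. We claim that every graph satisfies
$$|\mathrm{OPT}(J)-\Psi(J)|\le16\nu^2/N^2.\tag{9}$$

For the upper bound, let $A=\{v:j_v>N/2\}$, so that $|A|\le4\nu/N$. Make these nodes singletons and keep the rest together. The cost is at most $\Psi(J)+|A|^2/2$.

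For the lower bound, take an optimal clustering and let $A$ be the complement of its largest cluster. Suppose it separates $\sigma$ pairs, of which $y$ are non-edges. Its cost is $\nu+\sigma-2y\le\nu$, so $\sigma\le2\nu$. Every node is separated from at least $|A|$ others, so $|A|\le4\nu/N$. Also $\sigma\ge|A|(N-|A|)$ and $y\le\sum_{v\in A}j_v$. Hence the cost is at least $\Psi(J)-|A|^2$, which proves (9).

We now apply (9) to $J_s$. Its number $\nu_s$ of non-edges satisfies
$$\mathbb E\nu_s=s(s-1)\nu/N^2,\qquad \mathbb E\nu_s^2\le(\mathbb E\nu_s)^2+2s\,\mathbb E\nu_s,$$
because disjoint pairs of positions are independent.

A position carrying $v$ has $Y\sim\mathrm{Bin}(s-1,\pi)$ non-neighbors, where $\pi=j_v/N$. We have
$$\mathbb E(2Y-s)_+\le(s-1)(2\pi-1)_++4\pi\sqrt s.$$
For $\pi\ge1/4$, this follows from $2\,\mathbb E|Y-\mathbb EY|\le\sqrt s$. For $\pi<1/4$, it follows from
$$(2Y-s)_+\le\big(2(Y-\mathbb EY)-s/2\big)_+\le2(Y-\mathbb EY)^2/s.$$

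Sum over the positions, and use (9) for both $J_s$ and $J$. This gives
$$\frac{\mathbb E\,\mathrm{OPT}(J_s)}{s(s-1)}\ge\frac{\mathrm{OPT}(J)}{N^2}-O\Big(\frac\nu{N^2}+\frac1{\sqrt s}\Big)\frac\nu{N^2},$$
which suffices when $c_0$ is small and $s_0$ is large. ∎

*Proof of Lemma 2.7.* Write $Q=Q_w$, $U=U_w$ and $J=H[Q]$. If $|Q|\le\gamma|U|$, then $\mathrm{OPT}(J)\le|Q|^2/2\le\gamma|Q|\,|U\setminus Q|$, and there is nothing to prove.

Otherwise, run the test with all $r$ nodes uniform in $U$. Let $s\sim\mathrm{Bin}(r,|Q|/|U|)$ count the positions with nodes in $Q$. By Lemma A.1, positions carrying the same node never disagree. Restricting the clustering to these $s$ positions therefore gives
$$\frac{r(r-1)}{|U|^2}\sum_{\{u,v\}\subseteq Q}g(u,v)\ge\mathbb E\,\mathrm{OPT}(J_s).$$

Take $s_0$ from Lemma B.2 for the parameter $\gamma/2$. Choose $r$ with $\gamma^2r(r-1)\ge2s_0^2/\gamma$. Then $\beta=\mathbb E[s(s-1)]=r(r-1)|Q|^2/|U|^2$ is at least $2s_0^2/\gamma$. Consequently
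$$\mathbb E\,\mathrm{OPT}(J_s)\ge(\beta-s_0^2)\frac{(\mathrm{OPT}(J)-\gamma\nu/2)_+}{|Q|^2}\ge\beta\,\frac{\mathrm{OPT}(J)-\gamma\nu}{|Q|^2},$$
where the last step uses $\mathrm{OPT}(J)\le\nu$. ∎

### B.3 Proof of Lemma 3.3

**Cost of the pivot clusters.** Fix an optimal clustering $\mathcal X$ of $G$. At any time, consider the graph on the unclustered nodes, and let $t$ be its number of induced three-node paths. A pivot creates as many disagreements as there are such paths through it. So disagreements are created at rate $3t$.

Each path contains a disagreement of $\mathcal X$, and a ring of the path's third node clusters an endpoint of that pair. So disagreements of $\mathcal X$ leave the unclustered graph at rate at least $t$.

Let $P$ count the pairs of $\Gamma$ that meet a pivot cluster. It follows that $\mathbb EP$ is at most three times the expected number of disagreements of $\mathcal X$ that meet a pivot cluster. At least $\mathrm{OPT}(H)$ other disagreements of $\mathcal X$ lie inside $B$. Hence
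$$\mathbb E[P+3\,\mathrm{OPT}(H)]\le3\,\mathrm{OPT}.$$

**Cost of pruning.** While $u$ is unclustered, let $\alpha_u$ and $\beta_u$ count the clustered and unclustered nodes of $N_G[u]$. Set both to zero afterwards.

If $u$ is pruned, the $\theta$-th ring in $N_G[u]$ comes from an already clustered node. Pruning $u$ adds at most the value of $\beta_u$ at that ring to $|\Gamma|$. The process does not depend on $\theta$, so the expected addition is at most
$$\frac1L\,\mathbb E\int_0^\rho\alpha_u\beta_u\,dt.$$

The node $u$ becomes clustered at rate $\beta_u$. When it does, its $\alpha_u$ edges to earlier clusters are counted in $P$. Summed over $u$, these expected integrals are therefore at most $\mathbb EP\le3\,\mathrm{OPT}$. This proves the first inequality.

**High-degree survivors.** For $h\in B$, we claim that
$$\ell(h)\le3\ell_G(h)+|N_G[h]\setminus B|.$$
If $d(h)<d_G(h)/2$, this follows from $\ell(h)\le d(h)$. Otherwise, for each $y\in N[h]$, put $a=|N_G[h]\triangle N_G[y]|$. Then
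$$\delta(h,y)\le\min\Big\{1,\frac{2a}{d_G(h)}\Big\}\le\frac{3a}{d_G(h)+a}\le3\delta_G(h,y),$$
and the claim follows.

Now fix $h\in V$ and put $\lambda=\rho\,d_G(h)$. The event $h\in B$ requires fewer than $L$ rings in $N_G[h]$, which has probability at most $2^Le^{-\lambda/2}$.

If $h\in B$ and a neighbor $y$ is not in $B$, then some node of $N_G[y]\setminus N_G[h]$ rings. This holds whether $y$ was clustered or pruned. Such a ring is independent of the rings in $N_G[h]$, and has probability at most
$$\min\{1,\rho\,|N_G[y]\setminus N_G[h]|\}\le(1+\lambda)\,\delta_G(h,y).$$
Thus
$$\mathbb E\big[\ell(h)\,\mathbb 1\{h\in B\}\big]\le2^L(4+\lambda)e^{-\lambda/2}\,\ell_G(h).$$
If $d(h)>D$, then $\lambda>\Lambda$. The second inequality now follows from (4) and Lemma 2.5 applied to $G$. ∎

### B.4 Proof of Lemma 3.5

**Loss from truncations 1 and 2.** Given $R$, the expected loss is at most twice
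$$\sum_{h:\,d(h)>D}\ \sum_{x\in N[h]}\big(\delta(h,x)+\mu(h,x)+\mu(x,h)\big).\tag{10}$$
Fix $h$ and $x$, and put $d=d(h)$ and $\lambda=\ell(h)/d+\delta(h,x)$. We claim that $\mu(u,w)=O(r^2\lambda)$ whenever $\{u,w\}=\{h,x\}$. By (7), we may assume $\lambda<1/2$.

Then $d(u),d(w)\in[d/2,2d]$ and $|N[u]\triangle N[w]|\le2\lambda d$. Since $|N[h]\setminus N[y]|\le d\,\delta(h,y)$, the set $N[h]$ contains at most $d\,\ell(h)\le\lambda d^2$ non-edges. So $N[w]$ contains $O(\lambda d^2)$ non-edges, and $u$ has $O(\lambda d)$ non-neighbors in it.

Condition on $\eta(u)=w$. With probability at most $\delta(u,w)\le\lambda$, some node of $N[w]$ beats $w$. In that case we bound the total score at $u$ by $2d(u)$.

In the other case $U_w=N[w]$, and all pairs with label $w$ are tested. A test can produce a disagreement only if its sequence contains a non-edge. For $v$ uniform in $N[w]$, this has probability $O(r^2\lambda)$. So the pairs $\{u,v\}$ with label $w$ have total score $O(r^2\lambda d)$. Multiplying by $\mathbb P[\eta(u)=w]=1/d(u)$ proves the claim.

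Summing $\lambda$ over $x\in N[h]$ gives $2\ell(h)$. By Lemma 3.3, the expectation of (10) is therefore $O(\epsilon^3)\,\mathrm{OPT}$.

**Loss from truncation 3.** This rule applies only when $s=w$ and $d^\to(w)>m\,d(u)$. It affects only non-edges, and hence only tested pairs. A nonempty window requires $w$ to be among the $L$ best nodes of $N^\to[w]$. By Lemma 2.4(a), the loss for $(u,w)$ is at most
$$\mathbb P[U_w\ne\varnothing]\,d(u)\le\frac{L\,d(u)}{d^\to(w)}\le\frac Lm.$$
Each such edge $uw$ has $\delta(u,w)\ge1/2$, so by Lemma 2.5 there are at most $6\,\mathrm{OPT}(H)$ of them. The total loss is $O(\epsilon^3)\,\mathrm{OPT}$.

**Variance.** Fix $R$ and write $F=F(H)$. The truncated values are nonnegative, and their expectations sum to at most $F$. They satisfy
$$W_s\le3D,\qquad W_{s,v}\le2m,\qquad \sum_vW_{s,v}\le2mD.$$
By (7) and truncation 2, we also have $a_v:=\sum_s\mathbb EW_{s,v}\le2D$. Hence
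$$\mathrm{Var}\big(\mathbb E[Z_B\mid S']\big)\le\frac1p\sum_va_v^2\le\frac{2DF}p.$$
Given $S'$, the contributions of different nodes $s$ are independent. Therefore
$$\mathbb E\,\mathrm{Var}(Z_B\mid S')\le\frac1p\sum_s\mathbb E\Big[\Big(W_s+\sum_vW_{s,v}\Big)^2+\frac1p\sum_vW_{s,v}^2\Big]=O\Big(\frac{mD}p+\frac m{p^2}\Big)F.$$
By the choice of $p$, the total variance is $O(\epsilon^6F\Delta)$. Since $F\le5\,\mathrm{OPT}$, the standard deviation is $O(\epsilon^3)(\mathrm{OPT}+\Delta)$. ∎

### B.5 Proof of Lemma 3.7

**Simulating a trial.** We store each node with its stream position. Before pass 2, a record holds $u$, $w$, $v_u$ and independent forward samples of $w$, each from its own sampler. It can also list $S'\cap N[w]$. During the pass it ignores nodes outside $B$, and obtains degrees and $\delta(s,x)$ from counters.

Only the set of nodes that beat $w$ matters. Conditioned on $\eta(u)=w$, the priority $t$ of $w$ is exponential with rate $d(u)$. No node of $N[u]$ beats $w$, and the priorities outside $N[u]$ remain independent exponentials of rate 1.

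So when a node $y$ arrives, the trial sets $e_y=\infty$ if $y\sim u$, and otherwise draws a fresh exponential $e_y$. It maintains:

- the $L$ smallest values $e_y$ in $N[w]$, and the $L$ smallest in $N^\to[w]$;
- the minimum of $e_y$ over $N[z]$, where $z$ ranges over $v_u$, the forward samples of $w$, and $S'\cap N[w]$;
- $r$ independent reservoir samples $z$ from $N[w]\setminus N^\to[w]$, each with the minimum of $e_y$ over $N^\to[z]$, tracked from the arrival of $z$.

After the pass, draw $t$. A node $y$ beats $w$ exactly when $e_y<t$. The stored values now determine the window and the required events $\eta(v)=w$. By (1), they also determine which samples are candidates.

If $U_w=N^\to[w]$, the test uses the forward samples. If $U_w=N[w]$, each $z_j$ is independently a forward sample with probability $d^\to(w)/d(w)$, and a backward sample otherwise. A uniformly random optimal clustering of at most $r$ positions can be found by enumeration in $O(r)$ words.

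**Space.** The sets $R$, $S$ and $S'$ take $O(pn)$ words in expectation. A record takes $O(m^2r+L)$ words, plus $O(|S'\cap N[w]|)$ for each trial. For a fixed node $y$ and $\lambda=\rho\,d_G(y)$,
$$\mathbb E\big[|S'\cap N_G[y]|\,\mathbb 1\{y\in B\}\big]\le\frac p\rho\,\lambda\,\mathbb P[\mathrm{Poisson}(\lambda)<L]\le\frac{pL}\rho=\mathrm{poly}(1/\epsilon).$$
The node $w$ is either $s$ or one of the $m$ final reservoir values for $x$. These $m+1$ nodes are chosen independently of $R$ and $S'$. So each record has expected size $\mathrm{poly}(1/\epsilon)$, and the expected total is $\mathrm{poly}(1/\epsilon)\cdot n/\sqrt\Delta$.

**Failed samplers.** Fix $R$. For the analysis, let a failed sampler return an imaginary uniform sample. The returned values then have the distribution assumed in Section 3.2, and a sampler's value is independent of whether it failed. This couples the estimators so that $0\le\widehat Z_B\le Z_B$.

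For $y\in B$, put $\phi=d^\to(y)/d_G^\to(y)$. A sampler at $y$ fails with probability $f_y=(1-\phi)^m$. Since $\phi(1-\phi)^{m-1}\le1/m$,
$$d^\to(y)\,f_y\le|N_G[y]\setminus B|/m.$$

Samplers at $y$ are used in three ways. For each use, we bound the expected total of the summands that depend on it.

- *Choosing $x$ when $s=y$.* The total is at most $5d^\to(y)$, by (7).
- *Choosing $v_u$ when $u=y$.* These summands account for scores of forward edges of $y$, so the total is at most $d^\to(y)$.
- *Supplying test nodes when $w=y$.* There are at most $|U_y|^2$ tested pairs, and each uses at most $r\,d^\to(y)/|U_y|$ forward samples in expectation. By (3), the total is at most $2Lr\,d^\to(y)$, counting each summand once per sample used.

Every edge between $B$ and $V\setminus B$ belongs to $\Gamma$. Hence
$$\mathbb E[Z_B-\widehat Z_B\mid R]=O(Lr)\sum_{y\in B}d^\to(y)\,f_y=O(Lr/m)\,|\Gamma|=O(\epsilon^3)\,|\Gamma|.$$
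Lemma 3.3 completes the proof. ∎
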